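# THE COST OF SUZUKI'S CONDITION (C) IN TWO EXTRAGRADIENT VISCOSITY ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbas and Iqbal proposed an unrelaxed and a relaxed inertial extragradient viscosity algorithm for a variational inequality coupled with a mapping that satisfies Suzuki's Condition (C). We show that the residual rate $O(1/N)$ of the nonexpansive theory does not extend to this class. For each $N$ we construct examples in $\mathbb R^3$, with the zero operator and a plane as feasible set, in which the first $N$ residuals are all at least of order $N^{-1/2}$ for the first algorithm and $N^{-3/4}$ for the second. Here the viscosity weights are of order $1/n$ and the inertial terms are small. Without inertia, the first bound holds for all weights, even adaptive ones. Both exponents are exact for standard weights and constant relaxation when the extragradient step is a fixed averaged mapping. In that setting and without inertia, switching off the viscosity term in the second algorithm gives a best residual $O(\sqrt{\log N}/N)$.

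**Keywords.** Condition (C); Viscosity method; Extragradient method; Asymptotic regularity; Lower bound.

## 1. Introduction

Let $E$ be a real Hilbert space, $C\subset E$ a nonempty closed convex set, and $\mathscr A:E\to E$ a monotone $L$-Lipschitz operator. We write $VI(C,\mathscr A)$ for the set of $p\in C$ with $\langle \mathscr Ap,y-p\rangle\ge0$ for all $y\in C$, and $F(T)$ for the fixed point set of a mapping $T:E\to E$. Following Suzuki [11], $T$ satisfies *Condition (C)* if
$$\tfrac12\|x-Tx\|\le\|x-y\|\quad\Longrightarrow\quad\|Tx-Ty\|\le\|x-y\|.$$

To find a point of $F(T)\cap VI(C,\mathscr A)$ for such a mapping, Abbas and Iqbal [1] introduced two algorithms of the form
$$\begin{cases}w_n=x_n+\gamma_n(Sx_n-Sx_{n-1}),\\ y_n=P_C(w_n-\lambda_n\mathscr Aw_n),\\ x_{n+1}=\alpha_nfz_n+(1-\alpha_n)T_\beta z_n.\end{cases}\tag{1.1}$$
Here $T_\beta=(1-\beta)I+\beta T$, $S$ is nonexpansive, and $f$ is a contraction with constant $k\in[0,1)$. The step size is updated by $\lambda_{n+1}=\min\{\lambda_n,\mu\|w_n-y_n\|/\|\mathscr Aw_n-\mathscr Ay_n\|\}$ with $\mu\in(0,1)$, and is unchanged if the denominator vanishes.

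- **Algorithm 1** has $\beta=1$ and $z_n=P_{C_n}(w_n-\lambda_n\mathscr Ay_n)$, where $C_n=\{x:\langle w_n-\lambda_n\mathscr Aw_n-y_n,x-y_n\rangle\le0\}$.
- **Algorithm 2** has $z_n=y_n-\lambda_n(\mathscr Ay_n-\mathscr Aw_n)$. We take its relaxation parameter to be a constant $\beta\in(0,1)$.

No rates are given in [1]. We ask how much speed is lost by assuming Condition (C) instead of nonexpansiveness. The extragradient step can itself be expansive [3]. To isolate the effect of $T$, we consider problems in which $z_n=Gw_n$ for a fixed averaged mapping $G$, that is,
$$\|Gx-Gy\|^2\le\|x-y\|^2-\nu\|(x-Gx)-(y-Gy)\|^2\tag{1.2}$$
for some $\nu\in(0,1]$. If $\mathscr A$ is constant, this holds for every $C$, with $G=P_C(I-\lambda_1\mathscr A)$ and $\nu=1$. It also holds, with $\nu=(1-\mu)/(1+\mu)$, if $C=E$, $\mathscr A$ is affine and $\lambda_1L\le\mu$; apply the usual extragradient estimate to the linear part of $\mathscr A$.

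When common solutions exist, they are exactly the fixed points of $U=GT_\beta$. We measure progress by
$$\varrho_n=\|z_n-Uz_n\|.$$
For inertial terms of size $O(\alpha_n)$, this equals the step length $\|z_{n+1}-z_n\|$ up to $O(\alpha_n)$.

For nonexpansive mappings, Sabach and Shtern [10] proved that the viscosity method has residual $O(1/n)$ with weights such as
$$\alpha_n=\frac{2}{2+(1-k)n}.\tag{1.3}$$
Their argument has been extended to many schemes, including schemes with two mappings [2, 7]. Lieder [8] found the exact bound for Halpern's iteration, and Park and Ryu [9] showed that no deterministic method improves it. He, Xu, Dong and Mei [4] obtained the same bound with adaptive weights. For generalized nonexpansive mappings, the asymptotic regularity results in [6, 11] concern the Mann iteration. We know of no earlier sharp rates for anchored iterations under Condition (C).

We show that, with the weights (1.3), the worst case of $\min_{n\le N}\varrho_n$ has order exactly $N^{-1/2}$ for Algorithm 1 and $N^{-3/4}$ for Algorithm 2. The loss comes from the interaction of $T$ with the constraint. If $G=I$, the weights of [4] give Lieder's bound under Condition (C). If $G$ is the projection onto a plane, no weights take Algorithm 1 without inertia beyond $N^{-1/2}$.

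Our examples are admissible in [1], so they limit any rate that could be proved there. Our upper bounds require (1.2), and we claim none for a general operator $\mathscr A$. The convergence theorems of [1] are not used.

Section 2 collects the known facts that we need. Section 3 contains the lower bounds, the matching upper bounds, and two ways of regaining speed. Section 4 computes one example exactly and compares the rates.

## 2. Preliminaries

Throughout, $T$ satisfies Condition (C), $G$ satisfies (1.2), and $p\in F(T)\cap F(G)$. Put $r(x)=\|x-Tx\|$.

**Lemma 2.1.** [11, Lemma 7] *For all $x,y\in E$, $\ \|x-Ty\|\le3r(x)+\|x-y\|$.*

Consequently, for $x,y\in E$ and $q\in F(T)$,
$$r(y)\le3r(x)+2\|x-y\|,\qquad\|Tx-q\|\le\|x-q\|,\qquad r(x)\le2\|x-q\|.\tag{2.1}$$
Applying the lemma when the premise of Condition (C) fails, we also get
$$\|Tx-Ty\|\le\max\{\|x-y\|,\,5r(x)\}.\tag{2.2}$$

Write $g=I-T_\beta$ and $h=T_\beta-U$, so that $I-U=g+h$. Whenever $\|Tx-Ty\|\le\|x-y\|$, the identity for the squared norm of a convex combination and (1.2) give
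$$\|Ux-Uy\|^2\le\|x-y\|^2-\tfrac{1-\beta}{\beta}\|g(x)-g(y)\|^2-\nu\|h(x)-h(y)\|^2.\tag{2.3}$$
Taking $y=p$ shows that $F(U)=F(T)\cap F(G)$.

Strict convexity gives the following fact:
$$x\in[y,y'],\quad\|x'-y\|\le\|x-y\|,\quad\|x'-y'\|\le\|x-y'\|\quad\Longrightarrow\quad x'=x.\tag{2.4}$$

**Lemma 2.2.** [9] *Consider a deterministic method that starts at $x_1$ and makes $n-1$ evaluations of a mapping. In a Euclidean space of sufficiently large dimension, there is a nonexpansive mapping with a fixed point $p\ne x_1$ for which the output has residual at least $2\|x_1-p\|/n$.*

## 3. Main results

### 3.1. Lower bounds

In this subsection $E=\mathbb R^3$, with points $x=(t,b,v)$, and
$$C=\{v=0\},\qquad\mathscr A=0,\qquad f\equiv x_0=x_1=(1,0,0),\qquad p=(-1,0,0).\tag{3.1}$$
Both algorithms then have $G=P_C$.

Let $0<\sigma\le1$, $\delta=\sigma/10$ and $\Sigma=\{t>0,\ v=0\}$. For a function $\phi:\mathbb R^3\to[-\delta,\delta]$, define
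$$Tx=\big(-1+(1-\sigma^2)\tau,\ \phi(x),\ \sigma\tau\big),\qquad\tau=1+\min\{t,0\}.\tag{3.2}$$
The third coordinate disables Condition (C) at short distances near $\Sigma$, and is then erased by $P_C$.

**Lemma 3.1.** *Let $\phi_0$ be $1$-Lipschitz with $\phi_0(0)=0$. Suppose that $\phi(x)=\phi_0(b)$ for $x\notin\Sigma$, and that*
$$|\phi(x)-\phi_0(b')|^2\le|b-b'|^2+\sigma t/4\qquad(x\in\Sigma,\ b'\in\mathbb R).\tag{3.3}$$
*Then the mapping (3.2) satisfies Condition (C) and fixes $p$.*

*Proof.* Clearly $Tp=p$. Since $(1-\sigma^2)^2+\sigma^2\le1$,
$$\|Tx-Tx'\|^2\le(\tau-\tau')^2+|\phi(x)-\phi(x')|^2.$$
So $T$ is nonexpansive outside $\Sigma$. Let $x\in\Sigma$. If $t'\le-\sigma/8$, then
$$\|Tx-Tx'\|^2\le t'^2+\sigma t/4+|b-b'|^2\le\|x-x'\|^2.$$

If $t'>-\sigma/8$, then $\|Tx-Tx'\|^2\le\sigma^2/64+\sigma^2/25<\sigma^2/16$. Such a pair can therefore be expanded only if $\|x-x'\|<\sigma/4$. In that case the third coordinates give
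$$r(x)\ge\sigma,\qquad r(x')\ge\tfrac78\sigma-\tfrac14\sigma>\tfrac12\sigma.$$
Hence the premise of Condition (C) fails for both orderings of the pair. □

**Theorem 3.1.** *Consider the data (3.1), and let $N\ge1$ and $0<\varepsilon\le1$. Each statement below holds for some mapping $T$ that satisfies Condition (C) and fixes $p$. The mapping depends only on $N$ in (1), and only on $\varepsilon$ in (2) and (3).*

1. *For $\gamma_n=0$ and every choice of weights $\alpha_n\in[0,1]$, Algorithm 1 has $\varrho_n\ge1/(30\sqrt N)$ for all $n\le N$.*
2. *If $\alpha_n\in[\varepsilon,1]$ and $\gamma_{n+1}\|x_{n+1}-x_n\|\le\alpha_n/8$ for $n<N$, then, for every nonexpansive $S$, Algorithm 1 has $\varrho_n\ge\varepsilon^{1/2}/20$ for all $n\le N$.*
3. *Under the assumptions of (2), Algorithm 2 has $\varrho_n\ge\beta\varepsilon^{3/4}/30$ for all $n\le N$.*

*Proof.* Write $z_n=(t_n,b_n,0)$ and set $\operatorname{sgn}0=1$. For (1) and (2), take
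$$\phi_0(b)=-\operatorname{sgn}(b)\min\{|b|,\delta\},\qquad\phi(x)=-\operatorname{sgn}(b)\min\{|b|+t/2,\delta\}\quad(x\in\Sigma).$$
On $\Sigma$ we have $|\phi(x)-\phi_0(b)|\le t/2$, and all values lie in $[-\delta,\delta]$. Hence
$$|\phi(x)-\phi_0(b')|^2\le|\phi_0(b)-\phi_0(b')|^2+2\delta t,$$
which gives (3.3).

(1) Let $\sigma^2=1/(2N)$ and $\psi(x)=t+|b|/\delta$. Note that $|b_n|\le\delta$ for every $n$. Treating $t_n>0$ and $t_n\le0$ separately, we find
$$\psi(Tz_n)\ge\min\{\psi(z_n),1\}-\sigma^2,\qquad|\phi(z_n)|\ge\delta\min\{\psi(z_n),1\}.$$
Also $\psi(z_1)=1$ and $\psi(z_{n+1})=\alpha_n+(1-\alpha_n)\psi(Tz_n)$. By induction, $\psi(z_n)\ge1-(n-1)\sigma^2\ge1/2$ for $n\le N$. Since $b_n\phi(z_n)\le0$,
$$\varrho_n\ge|b_n-\phi(z_n)|\ge\delta/2\ge1/(30\sqrt N).$$

For (2) and (3), let $\sigma^2=\varepsilon/4$. If $t_n>0$, the first coordinate of $T_\beta z_n$ is at least $-\sigma^2$, whatever $\phi$ is. By induction, for $n<N$,
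$$t_{n+1}\ge\alpha_n-\sigma^2-\alpha_n/8\ge\tfrac58\alpha_n\ge\sigma^2.\tag{3.4}$$
In particular, $z_1,\dots,z_N\in\Sigma$.

(2) The inequality $|b_n|+t_n/2\ge\delta$ holds for $n=1$. If it holds for some $n<N$, then $|\phi(z_n)|=\delta\le1/20$, and so
$$|b_{n+1}|+t_{n+1}/2\ge\delta-\tfrac1{20}\alpha_n-\tfrac18\alpha_n+\tfrac5{16}\alpha_n\ge\delta.$$
Thus $\varrho_n\ge|\phi(z_n)|=\delta=\varepsilon^{1/2}/20$ for $n\le N$.

(3) Take $\phi_0=0$ and $\phi(x)=-\operatorname{sgn}(b)\min\{\delta,\sqrt{\sigma t}/2\}$ on $\Sigma$. Then (3.3) is immediate. By (3.4) and $t_1=1$,
$$\varrho_n\ge\beta|b_n-\phi(z_n)|\ge\beta\sigma^{3/2}/10\ge\beta\varepsilon^{3/4}/30.\qquad\square$$

The mapping in (1) does not depend on the weights, so they may be chosen with full knowledge of $T$. For nonincreasing weights we may take $\varepsilon=\alpha_N$ in (3). The requirement $\sum\alpha_n=\infty$ of [1] then excludes every uniform bound $O(N^{-c})$ with $c>3/4$.

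### 3.2. Matching upper bounds

Let $E$ again be any real Hilbert space, and let $\beta\in(0,1]$ and $\alpha_n\in(0,1]$. Assume that, for some $R>0$ and all $n\ge1$,
$$0\le\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\le\frac{1-k}2,\qquad\gamma_n\|x_n-x_{n-1}\|\le R\alpha_n^2,\qquad\|x_1-p\|,\ \|fp-p\|\le R.\tag{3.5}$$
In the proofs we rescale so that $R=1$. The letter $M$ denotes constants that depend only on $k,\nu,\beta,\alpha_1$ and may change from line to line.

By (2.1), $\|z_{n+1}-p\|\le(1-(1-k)\alpha_n)\|z_n-p\|+2\alpha_n$. Therefore
$$\|z_n-p\|\le M,\qquad\|z_{n+1}-Uz_n\|\le M\alpha_n.\tag{3.6}$$

The first lemma adapts the recursion of [10] to iterates that are $m$ steps apart.

**Lemma 3.2.** *Let $m,n\ge1$ and $\Lambda\ge0$. If*
$$\|Tz_{i+m}-Tz_i\|\le\max\{\|z_{i+m}-z_i\|,\Lambda\sqrt{\alpha_i}\}\qquad(1\le i<n),$$
*then $\|z_{n+m}-z_n\|\le\Lambda\sqrt{\alpha_n}+Mm\alpha_n$.*

*Proof.* Put $d_i=\|z_{i+m}-z_i\|$. Since $0\le\alpha_i-\alpha_{i+m}\le m\alpha_i^2$ and $G$ is nonexpansive, (1.1) gives
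$$d_{i+1}\le k\alpha_id_i+(1-\alpha_i)\max\{d_i,\Lambda\sqrt{\alpha_i}\}+M_1m\alpha_i^2,\tag{3.7}$$
where $M_1$ depends only on $k$.

Let $\Theta_i=\Lambda\sqrt{\alpha_i}+M_2m\alpha_i$, where $M_2\ge2M_1/(1-k)$ is large enough that (3.6) gives $d_1\le M_2\alpha_1$. If $d_i\le\Theta_i$, then
$$d_{i+1}\le\Big(1-\frac{1-k}2\alpha_i\Big)\Theta_i\le\frac{\alpha_{i+1}}{\alpha_i}\Theta_i\le\Theta_{i+1}.\qquad\square$$

For nonexpansive $T$, taking $\Lambda=0$ and $m=1$ recovers $\varrho_n\le M\alpha_n$. Under Condition (C), nearby iterates cannot be compared directly. We compare them with a point displaced towards $p$.

**Lemma 3.3.** *Let $\sigma>0$, and let $\zeta_0,\dots,\zeta_s$ have diameter at most $\sigma$. Suppose that $r(\zeta_i)\le\sigma$ and $\|\zeta_{i+1}-U\zeta_i\|\le\sigma/s$ for $i<s$. Then some point $y$ within distance $3\sigma$ of every $\zeta_i$ satisfies*
$$s\|y-Uy\|^2+\sum_{i<s}\Big(\tfrac{1-\beta}\beta\|g(\zeta_i)-g(y)\|^2+\nu\|h(\zeta_i)-h(y)\|^2\Big)\le32\sigma^2.\tag{3.8}$$
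*In particular, if $\beta<1$, then $\sum_{i<s}\|\zeta_i-U\zeta_i\|^2\le M\sigma^2$.*

*Proof.* Let $q$ be the mean of $\zeta_0,\dots,\zeta_{s-1}$. If $\|q-p\|\le2\sigma$, take $y=p$. Otherwise take $y\in[q,p]$ with $\|y-q\|=2\sigma$, so that $\|y-\zeta_i\|\ge\sigma$. In both cases (2.3) applies to $(\zeta_i,y)$ for each $i<s$.

In particular $\|U\zeta_i-Uy\|\le3\sigma$. It follows that
$$\|\zeta_{i+1}-Uy\|^2\le\|U\zeta_i-Uy\|^2+7\sigma^2/s,\qquad\|\zeta_0-Uy\|\le5\sigma.$$
Hence
$$\sum_{i<s}\|U\zeta_i-Uy\|^2\ge\sum_{i<s}\|\zeta_i-Uy\|^2-32\sigma^2.$$
Moreover,
$$\sum_{i<s}\big(\|\zeta_i-Uy\|^2-\|\zeta_i-y\|^2\big)=s\|y-Uy\|^2+2s\langle y-Uy,q-y\rangle.$$
The inner product vanishes if $y=p$. Otherwise it is nonnegative, because $q-y$ is a positive multiple of $y-p$ and $\|Uy-p\|\le\|y-p\|$. Summing (2.3) now gives (3.8). The last assertion follows from $I-U=g+h$. □

Next we bound the expansion that Condition (C) permits. It is essential that the constant below is less than $\sqrt2$.

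**Lemma 3.4.** *Let $q\in F(T)$, and let $x,x'$ lie within distance $\rho$ of $q$. If $\|x-x'\|\le\frac12\min\{r(x),r(x')\}$, then*
$$\|Tx-Tx'\|\le\frac{1+\sqrt3}2\,\rho.$$

*Proof.* Assume $q=0$ and $\|x'\|\le\|x\|$. By (2.1), $\|x-x'\|\le\|x'\|$. If $\|x'\|=0$, both images have norm zero.

Otherwise, for $0<t<1/2$,
$$\tfrac12r(tx')\le t\|x'\|<(1-t)\|x'\|\le\|x-tx'\|.$$
Condition (C), applied twice at $tx'$, gives $\|Tx-Tx'\|\le\|x-tx'\|+(1-t)\|x'\|$. Let $t\uparrow1/2$ and use
$$\|x-\tfrac12x'\|^2=\tfrac12\|x\|^2+\tfrac12\|x-x'\|^2-\tfrac14\|x'\|^2\le\tfrac34\rho^2.\qquad\square$$

**Theorem 3.2.** *Suppose that $z_n=Gw_n$ and that (1.2) and (3.5) hold. Then both algorithms satisfy*
$$\|z_n-Tz_n\|+\|x_{n+1}-x_n\|+\varrho_n\le MR\sqrt{\alpha_n}\qquad(n\ge1).\tag{3.9}$$
*With $s=\lceil\alpha_n^{-1/2}\rceil$, Algorithm 2 also satisfies*
$$\frac1s\sum_{i=n}^{n+s-1}\varrho_i^2\le MR^2\alpha_n^{3/2}.\tag{3.10}$$

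*Proof.* The main task is to prove
$$r(z_n)\le M\sqrt{\alpha_n}.\tag{3.11}$$
Suppose that no such constant exists. Then there is a sequence of runs with the same $k,\nu,\beta,\alpha_1$, and with horizons $N$, such that
$$K:=\max_{i\le N}r(z_i)/\sqrt{\alpha_i}\longrightarrow\infty.$$
We suppress the index of the run and take limits over runs along a free ultrafilter $\mathcal U$. Define
$$\ell_m=\lim_{\mathcal U}\ \max_{1\le i\le N-m}\frac{\|z_{i+m}-z_i\|}{K\sqrt{\alpha_i}},\qquad\ell=\sup_{m\ge1}\ell_m,$$
where an empty maximum is zero. By (2.2), Lemma 3.2 applies with $\Lambda=5K$. Thus $\ell\le5$.

For Claims 1 and 2, choose in each run any time $n\le N$ such that the numbers $\sigma=K\sqrt{\alpha_n}$ are bounded. Put $s=\lceil\alpha_n^{-1/2}\rceil$. Then $\alpha_n\to0$, $s\to\infty$ and $s\sigma\ge K\to\infty$. By (3.5), eventually $n>s$, and $\alpha_{n-s}/\alpha_n\to1$.

**Claim 1.** *There are points $y$ within distance $M\sigma$ of $z_{n-s},\dots,z_n$ such that $r(y)+\|y-Gy\|=o(\sigma)$.*

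By (3.6) and Lemma 3.2, these iterates satisfy the assumptions of Lemma 3.3 with $M\sigma$ in place of $\sigma$. Let $y$ be the resulting point. Summing (2.3) for the pairs $(z_i,p)$ gives
$$\nu\sum_{i=n-s}^{n-1}\|h(z_i)\|^2\le\|z_{n-s}-p\|^2-\|z_n-p\|^2+Ms\alpha_n\le M\sigma.$$
Together with (3.8), this yields
$$\|y-Uy\|^2+\|h(y)\|^2\le M(\sigma^2+\sigma)/s=o(\sigma^2).$$
The claim follows from $\beta r(y)\le\|y-Uy\|+\|h(y)\|$ and $\|y-Gy\|\le\|y-Uy\|+r(y)$.

We now pass to a limit space. Translate and rescale each run so that $y=0$ and $\sigma=1$. Let $X$ be the space of bounded sequences with one coordinate in the Hilbert space of each run. Give it the semi-inner product $\lim_{\mathcal U}\langle\cdot,\cdot\rangle$. Its quotient by the null vectors is a Hilbert space, the ultraproduct [5]. Equalities in $X$ are understood modulo null vectors.

By Claim 1 and Lemma 2.1, $T$ and $G$ act coordinatewise on $X$. We do not assume that $T$ descends to the quotient. Inequality (1.2) and Lemma 2.1 pass to $X$, and hence so do (2.1) and (2.3). Condition (C) holds in $X$ whenever its premise is strict. This is the only form used in the proof of Lemma 3.4, so that lemma also holds in $X$.

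Let $F=\{x\in X:Tx=x=Gx\}$, which contains $0$. By (2.1), (2.4) and the nonexpansiveness of $G$, this set is closed, convex and invariant under addition of null vectors. For fixed $i\ge0$, the rescaled points $z_{n-i}$ define an element $\zeta_i\in X$. These elements satisfy
$$\zeta_i=U\zeta_{i+1},\qquad\|\zeta_i-\zeta_j\|\le\ell.$$

**Claim 2.** *Some $q\in F$ satisfies $\|\zeta_i-q\|\le\ell/\sqrt2$ for all $i$.*

For $u\in F$, (2.3) gives
$$\|\zeta_i-u\|^2+\nu\|T_\beta\zeta_{i+1}-\zeta_i\|^2\le\|\zeta_{i+1}-u\|^2.$$
So $\|\zeta_i-u\|$ is nondecreasing, with a finite limit $\rho(u)$. Also $T_\beta\zeta_{i+1}-\zeta_i\to0$. Applying $G$ gives $G\zeta_i-\zeta_i\to0$.

We use an invariant mean, as in nonlinear ergodic theory [12]. Let $\operatorname{LIM}$ be a Banach limit, and let $q$ represent the functional $x\mapsto\operatorname{LIM}_i\langle\zeta_i,x\rangle$. With $V=\operatorname{LIM}_i\|\zeta_i-q\|^2$,
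$$\operatorname{LIM}_i\|\zeta_i-x\|^2=V+\|q-x\|^2\qquad(x\in X).\tag{3.12}$$
Applying this to $\|G\zeta_i-Gq\|^2\le\|\zeta_i-q\|^2$ gives $Gq=q$.

Let $u$ be the point of $F$ nearest to $q$, and suppose that $\|q-u\|>0$. Put $x=u+(q-u)/3$. By (3.12), $\rho(u)\ge3\|x-u\|$. Hence, for large $i$,
$$\tfrac12r(x)\le\|x-u\|<\|x-\zeta_i\|,$$
and so $\|T_\beta x-T_\beta\zeta_i\|\le\|x-\zeta_i\|$. Shift invariance and (3.12) give $\|T_\beta x-q\|\le\|x-q\|$. We also have $\|T_\beta x-u\|\le\|x-u\|$, so (2.4) gives $Tx=x$. Since $G$ fixes $u$ and $q$, it fixes $x$ as well. Thus $x\in F$ is closer to $q$ than $u$ is, a contradiction.

Therefore $q\in F$ and $\rho(q)^2=V$. As in the proof of Jung's inequality,
$$2V=\operatorname{LIM}_j\operatorname{LIM}_i\|\zeta_i-\zeta_j\|^2\le\ell^2.$$
This proves the claim.

**Claim 3.** *Estimate (3.11) holds.*

First choose $n$ to attain the maximum defining $K$. Then $\sigma=r(z_n)$ is bounded by (2.1) and (3.6). Claim 2 gives $1=r(\zeta_0)\le\sqrt2\,\ell$, so $\ell>0$.

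Now fix $m$. We assert that, for a set of runs in $\mathcal U$,
$$\|Tz_{i+m}-Tz_i\|\le\max\{\|z_{i+m}-z_i\|,\ 0.97\,\ell K\sqrt{\alpha_i}\}\qquad(1\le i\le N-m).\tag{3.13}$$
Otherwise, choose a violating index $i$ in each run of a set in $\mathcal U$, and put $n=i+m$. The left side of (3.13) is bounded, so $\sigma=K\sqrt{\alpha_n}$ is bounded and Claim 2 applies.

Since $T$ expands the chosen pair, the premise of Condition (C) fails for it in both orders. In the limit,
$$\|\zeta_0-\zeta_m\|\le\tfrac12\min\{r(\zeta_0),r(\zeta_m)\},\qquad\|T\zeta_0-T\zeta_m\|\ge0.97\,\ell.$$
But Claim 2 and Lemma 3.4 give
$$\|T\zeta_0-T\zeta_m\|\le\frac{1+\sqrt3}{2\sqrt2}\,\ell<0.97\,\ell.$$
This proves (3.13). Lemma 3.2 now gives $\ell_m\le0.97\,\ell$ for every $m$, contradicting $0<\ell\le5$.

**Claim 4.** *Estimates (3.9) and (3.10) hold.*

By (3.11), (2.2) and Lemma 3.2,
$$\|z_{n+m}-z_n\|\le M(\sqrt{\alpha_n}+m\alpha_n)\qquad(m,n\ge1).\tag{3.14}$$
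Take $m=1$ and use (3.6), together with $\|x_{n+1}-z_n\|\le r(z_n)+M\alpha_n$ and $\alpha_n\le\frac32\alpha_{n+1}$. This gives (3.9).

For $\beta<1$, Lemma 3.3 applies to $z_n,\dots,z_{n+s}$ with $\sigma=M\sqrt{\alpha_n}$. It gives $\sum_{i=n}^{n+s-1}\varrho_i^2\le M\alpha_n$, and (3.10) follows. □

**Corollary 3.1.** *Fix $k,\nu,\beta,R$ and the weights (1.3). Over all runs with $z_n=Gw_n$ that satisfy (1.2) and (3.5), the supremum of $\min_{n\le N}\varrho_n$ has order $RN^{-1/2}$ for Algorithm 1 and $RN^{-3/4}$ for Algorithm 2.*

*Proof.* For the lower bounds, rescale Theorem 3.1(2) and (3) with $\varepsilon=\alpha_N$ and $\gamma_n=0$. For the upper bounds, use (3.9) with $n=N$ and, for large $N$, (3.10) with $n=\lceil N/2\rceil$. □

### 3.3. Regaining the nonexpansive rate

Without a constraint, Condition (C) need not cost anything. The weights and the recursion below are those of [4]. The new point is that these weights always produce a step long enough for Condition (C) to apply.

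**Theorem 3.3.** *Run Algorithm 1 with $G=I$, $f\equiv x_1$ and $\gamma_n=0$. As long as $e_n=x_n-Tx_n\ne0$, take*
$$\alpha_n=\frac1{1+\varphi_n},\qquad\varphi_n=1+\frac{2\langle e_n,x_1-x_n\rangle}{\|e_n\|^2}.$$
*Then $\varphi_n\ge n$ and $\|x_n-Tx_n\|\le2\|x_1-p\|/n$. By Lemma 2.2, this bound is optimal.*

*Proof.* We have $\varphi_1=1$. Suppose that $\varphi_n\ge n$, and put
$$d=x_n-x_{n+1}=\frac{\varphi_ne_n-(x_1-x_n)}{1+\varphi_n}.$$
Then $\langle d,e_n\rangle=\frac12\|e_n\|^2$. Hence $\|d\|\ge\frac12\|e_n\|$ and $\|e_n-d\|=\|d\|$. Condition (C) gives
$$\|e_{n+1}-(e_n-d)\|=\|Tx_n-Tx_{n+1}\|\le\|e_n-d\|.$$
Since $e_n-d=(x_1-x_{n+1})/\varphi_n$, squaring gives $\varphi_{n+1}\ge\varphi_n+1$, unless $e_{n+1}=0$.

Finally, (2.1) gives $\|e_n\|^2\le2\langle e_n,x_n-p\rangle$. Equivalently, $\varphi_n\|e_n\|^2\le2\langle e_n,x_1-p\rangle$, and the bound follows. □

With a constraint, Theorem 3.1(1) rules out any such repair of Algorithm 1 through its weights. Algorithm 2 can be repaired up to a logarithmic factor if the weights may vanish.

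**Theorem 3.4.** *Let $N\ge2$, and suppose that $z_n=Gw_n$, that (1.2) holds, and that $\|x_1-p\|,\|fp-p\|\le R$. Run Algorithm 2 without inertia, with the weights (1.3) for $n<N$ and weight $0$ for $n\ge N$. Then*
$$\min_{n\le3N}\varrho_n\le MR\,\frac{\sqrt{\log N}}N.$$

*Proof.* We first check that (3.11) and (3.14) remain true when $\alpha_n$ is read as the value of (1.3) at $\min\{n,N\}$. Their proofs used the iteration only through (3.6) and Lemma 3.2, and (3.6) is unchanged.

In Lemma 3.2, inequality (3.7) acquires an extra term $M\alpha_N$ at the at most $m$ indices with $i<N\le i+m$. For $i\ge N$ it is replaced by $d_{i+1}\le\max\{d_i,\Lambda\sqrt{\alpha_N}\}$. The same induction gives $d_i\le\Theta_i+Mm\alpha_N$, so that lemma persists.

Put $s=\lceil\sqrt N\rceil$ and $d_n^m=\|z_{n+m}-z_n\|$. By (3.11), (3.14) and (2.2), there is $\sigma=M/\sqrt N$ such that, for $n\ge N$,
$$5r(z_n)\le\sigma,\qquad d_n^m\le\sigma\quad(m\le s),\qquad d_{n+1}^m\le\max\{d_n^m,\sigma\}\quad(m\ge1).$$
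Let $m(n)$ be the least $m$ with $d_n^m>2\sigma$, or $\infty$ if there is none. It is nondecreasing for $n\ge N$.

*Case 1: $m(2N)>N$.* The points $z_{2N},\dots,z_{3N}$ have diameter at most $4\sigma$. By Lemma 3.3, one of them has residual at most $M\sigma/\sqrt N\le M/N$.

*Case 2: $m(2N)\le N$.* Group the integers of $[N,2N]$ by the value of $\lfloor\log_2m(n)\rfloor$. This gives an interval $[n_1,n_2]$ with at least $N/(1+\log_2N)$ integers and with $m^*:=m(n_2)<2m(n_1)$.

Let $m^*\le m<m^*+s$. For $n\in[n_1,n_2]$ we have $d_n^{m^*}>2\sigma$, and hence $d_n^m>\sigma$. So (2.3) applies to $(z_n,z_{n+m})$. Moreover, $m$ is a sum of three nonnegative integers, two below $m(n_1)$ and one at most $s$. Thus $d_{n_1}^m\le5\sigma$.

Put $u_n=z_n-z_{n+1}$, so that $\|u_n\|=\varrho_n$. Since $\beta<1$, summing (2.3) yields
$$\sum_{n=n_1}^{n_2}\|u_n-u_{n+m}\|^2\le M\sigma^2.$$
The mean of $u_{n+m}$ over these $s$ values of $m$ telescopes and has norm at most $\sigma/s$. By convexity of the squared norm,
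$$\min_{n_1\le n\le n_2}\varrho_n\le M\sigma\sqrt{\frac{\log N}N}+\frac\sigma s\le M\frac{\sqrt{\log N}}N.\qquad\square$$

## 4. A computed example

**Example 4.1.** Take the mapping of Theorem 3.1(2), with $\gamma_n=0$ and $\varepsilon\le\alpha_n<1$. Algorithm 1 then gives exactly
$$z_{n+1}=\big(\alpha_n-(1-\alpha_n)\sigma^2,\ (-1)^n(1-\alpha_n)\delta,\ 0\big),$$
$$\varrho_{n+1}^2=\alpha_n^2(1+\sigma^2)^2+(2-\alpha_n)^2\delta^2.$$
Replacing $\phi$ by $0$ makes $T$ nonexpansive and deletes the second term. For $\alpha_n=\varepsilon=10^{-6}$, the residual is about $10^{-4}$ for the first mapping and about $10^{-6}$ for the second.

Table 1 collects the worst-case orders of $\min_{n\le N}\varrho_n$ when the extragradient step satisfies (1.2).

| Mapping and weights | Algorithm 1 | Algorithm 2 |
|---|---|---|
| Nonexpansive, weights (1.3) | $N^{-1}$ | $N^{-1}$ |
| Condition (C), weights (1.3) | $N^{-1/2}$ | $N^{-3/4}$ |
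| Condition (C), best weights in $[0,1]$ for the given $N$ | $N^{-1/2}$ | between $N^{-1}$ and $N^{-1}\sqrt{\log N}$ |

TABLE 1. Worst-case orders without inertia. The first row follows from the methods of [9, 10].
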